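# CAN YOU BEAT PATTERN ENUMERATION? CONDITIONAL LOWER BOUNDS FOR TRAINING A RELU NEAR EVERY POINT SET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rectified linear unit whose optimum has activation margin γ can be trained by listing the activation patterns of margin γ. We ask whether any geometry of the inputs allows more. For a finite set X, let Π be the largest number of margin-γ patterns on a subset of X. One algorithm takes time Π·poly(L) on the margin-promised samples sufficiently close to X, where L is the bit length. Under absolute loss this is conditionally optimal for every X. Given polynomial advice, satisfiability of arbitrary circuits with log Π inputs reduces to training on samples arbitrarily close to X, in additional dimensions, with margin arbitrarily close to γ. The construction also shows that absolute-loss training is W[P]-complete in 1/γ². Under squared loss, at inverse-polynomial distance from X, a reduction from exact hitting set matches the algorithm up to a logarithmic factor in the exponent. Finally, without additional dimensions, we determine the joint effect of margin and dimension up to a constant in the exponent, for large samples and relative to the hardness of multicolored clique.

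## 1 INTRODUCTION

Let $\sigma(t)=\max\{0,t\}$. Given $n$ labeled points in the unit ball of $\mathbb R^d$, we want the neuron $x\mapsto\sigma(w^\top x+b)$ of least empirical loss. The task is convex once we know where the neuron fires, and trying every possibility takes time $n^{O(d)}$ (Arora et al., 2018). Anonymous (2026) showed that $n^{O(1/\gamma^2)}$ possibilities suffice when some optimal neuron has margin γ. The problem is W[1]-hard in $d$ (Froese et al., 2022) and in $1/\gamma^2$ (Anonymous, 2026), and both exponents have the right order under the Exponential Time Hypothesis (ETH).

Each of these lower bounds concerns one configuration, built from circles or from an orthonormal basis. They leave open that other configurations have many patterns and yet admit a fast search. Indeed, Anonymous (2026, Section 5) points out that an abundance of patterns does not make an instance hard unless the patterns are coupled. Which geometries can be coupled?

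Under absolute loss, all of them can, and an arbitrarily small perturbation supplies the coupling.

### 1.1 Our Results

Write $\Pi_\gamma(X)$ for the largest number of margin-γ labelings of a subset of $X$. A *template* $T=(X,\gamma,\eta)$ consists of a finite rational point set, a margin and a tolerance. A *$T$-instance* is a sample whose inputs lie within η of $X$, possibly in additional dimensions, and which has an optimal neuron of margin at least $\gamma-\eta$. Logarithms are binary. The benchmark is a simple algorithm.

**Theorem 1.1** (restated as Theorem 3.1). *Under absolute or squared loss, one algorithm solves all $T$-instances in time $\Pi_\gamma(X)\,\mathrm{poly}(L)$, provided η is small enough in terms of $X$ and γ. It does not need to know $X$.*

The main result matches it for every template.

**Theorem 1.2** (restated as Theorem 4.2). *For every template $T$, given advice of length polynomial in that of $T$, satisfiability of circuits with $\lceil\log\Pi_\gamma(X)\rceil$ inputs reduces in polynomial time to absolute-loss training on $T$-instances.*

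This gives a dichotomy for every family of templates with small tolerances. If $\Pi_\gamma(X)$ is polynomially bounded, training takes polynomial time. Otherwise, time $\Pi_\gamma(X)^{1-\delta}\mathrm{poly}(L)$ for any $\delta>0$ would beat exhaustive search for general circuits by an exponential factor, with advice and for infinitely many input lengths (Corollary 4.3).

On an orthonormal basis the construction needs no advice, and it strengthens the known W[1]-hardness to a completeness result.

**Theorem 1.3** (restated as Theorem 4.4). *Margin-promised training under absolute loss is W[P]-complete in $1/\gamma^2$.*

For squared loss our general bound is weaker. Let $D_\gamma(X)$ be the size of the largest subset of $X$ shattered with margin γ. It is at least $\log\Pi_\gamma(X)/\log(|X|+1)$.

**Theorem 1.4** (restated as Theorem 4.5). *For every template $T$, given a largest shattered subset, exact hitting set on $D_\gamma(X)-1$ elements reduces to squared-loss training on $T$-instances, in time polynomial in the input length and $1/\eta$.*

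The last result fixes the dimension exactly. Put

$$\kappa(n,d,\gamma)=\min\left\{d,\ \frac{d}{\log n}\log\Big(1+\frac{\log n}{\gamma^2d}\Big)\right\}.$$

**Theorem 1.5** (restated as Theorem 5.1). *Under absolute or squared loss, margin-promised training takes time $\min\{n^{O(\kappa)},(3/\gamma)^{d+1}\}\,\mathrm{poly}(L)$. If $\min\{d,\gamma^{-2}\}\le n^{1/4}$, then multicolored clique with $\Omega(\kappa)$ colors and $n^{\Omega(1)}$ vertices per color reduces to it.*

### 1.2 Our Techniques

We replace each point of $X$ by a tight cluster, spread along new coordinates. The weights $v$ on these coordinates act as a scratchpad. They can be so small that they barely affect the margin, however many there are.

One cluster is held active. Under absolute loss it can charge any sum of hinge functions of $v$, which is enough to evaluate a circuit. Each cluster also contains two nearby inputs with a low and a high label. Their losses cancel except for a tiny term, which depends on whether the cluster fires. This term copies the activation pattern onto the scratchpad.

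Two difficulties remain. The optimum might use a pattern of small margin, so the circuit itself tests the margin and penalizes patterns that fail. Also, the large-margin patterns of an arbitrary $X$ need have no product structure, so we hash them onto truth assignments. Only their number then matters.

### 1.3 Other Related Work

The problem, the promise and the $n^{O(1/\gamma^2)}$ bound are from Anonymous (2026). Diakonikolas et al. (2019) proved parameterized hardness in the margin for halfspaces. Manurangsi & Reichman (2018) and Goel et al. (2021) encoded monotone circuits in a single unit. Building on them, Myrisiotis (2026) proved that squared-loss training with binary labels is W[P]-complete in the loss threshold. Those circuit reductions choose their own inputs and promise no margin. Lower bounds for every structure of a given kind are familiar in constraint satisfaction (Grohe, 2007; Marx, 2010), and our title echoes Marx's. We know of none for training a neuron.

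Several ingredients are classical: circuit evaluation by linear inequalities (Dobkin et al., 1979), concave penalties for integrality (Raghavachari, 1969), and hashing a large set onto a cube (Goldwasser & Sipser, 1986). The search behind Theorem 1.1 is incremental cell enumeration (Rada & Černý, 2018; see also Myrisiotis, 2026) with a margin test added. The count in Theorem 1.5 is an entropy estimate of a known type (Carl & Pajor, 1988). Its reduction places the midpoint gadget of Froese et al. (2022) on a code.

### 1.4 Discussion

We state the lower bounds as unconditional reductions. Myrisiotis (2026) mentions a reported refutation of ETH, which we have not examined. Theorems 1.2 and 1.3 start from general circuits and make no use of ETH. Theorems 1.4 and 1.5 give lower bounds to the extent that their source problems are hard.

Anonymous (2026, Theorem 1.3) shows that no family witnessing dimension hardness has a computable margin rate above $1/\sqrt d$. By Theorem 1.5 it has no computable positive rate in $d$ at all. At margin $\Theta(1/\sqrt d)$ we have $n^\kappa=(\log n)^{\Theta(d)}$, and κ reaches order $d$ only when the margin is polynomially small in $n$.

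### 1.5 Open Problems

We do not know whether Theorems 1.2 and 1.3 hold for squared loss. There, an optimum with positive margin solves a linear system, and we see no way for it to evaluate a general circuit. The gap in our absolute-loss reduction is exponentially small, so it says nothing about constant-factor approximation.

### 1.6 Paper Organization

Section 2 gives definitions, Section 3 the algorithm, Section 4 the reductions for arbitrary point sets, and Section 5 the trade-off with dimension. Appendix A lists imported facts, Appendix B explains why perturbation is needed, and Appendix C contains the proofs.

## 2 PRELIMINARIES

### 2.1 Training with a Margin

A *sample* is a list of rational pairs $(x_i,y_i)$ with $\|x_i\|\le1$. Repetitions are allowed. The neuron $(w,b)$ has *preactivations* $t_i=w^\top x_i+b$ and $\ell^p$ loss $\sum_i|\sigma(t_i)-y_i|^p$. Absolute loss is $p=1$ and squared loss is $p=2$. The decision problem asks whether the minimum loss is at most a threshold τ.

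Following Anonymous (2026), a nonzero neuron has *margin* γ if $|t_i|\ge\gamma\|(w,b)\|$ for all $i$. A sample is *γ-separated* if some optimal neuron has margin γ. Margins are rationals in $(0,1]$ supplied with the input, and $L$ is the total input length.

### 2.2 Patterns and Templates

**Definition 2.1.** For $Y=\{x_1,\dots,x_h\}$, let $\mathcal P_\gamma(Y)$ be the set of $\chi\in\{\pm1\}^h$ for which some $(w,b)$ satisfies

$$\chi_it_i\ge1\ \text{ for all } i,\qquad \|(w,b)\|\le1/\gamma. \tag{1}$$

Put $\Pi_\gamma(X)=\max_{Y\subseteq X}|\mathcal P_\gamma(Y)|$. The set $Y$ is *shattered* if $|\mathcal P_\gamma(Y)|=2^h$, and $D_\gamma(X)$ is the largest size of a shattered subset of $X$.

By rescaling, $\mathcal P_\gamma(Y)$ consists of the sign patterns of the neurons with margin γ on $Y$. The Sauer–Shelah lemma gives

$$2^{D_\gamma(X)}\le\Pi_\gamma(X)\le(|X|+1)^{D_\gamma(X)}. \tag{2}$$

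**Definition 2.2.** A *template* $T=(X,\gamma,\eta)$ consists of a nonempty finite rational subset $X$ of the unit ball of $\mathbb R^d$ and rationals $0<2\eta<\gamma\le1$. Its bit length is $|T|$. A *$T$-instance* is a $(\gamma-\eta)$-separated sample in some $\mathbb R^{d+m}$ whose inputs all lie within distance η of $X\times\{0\}$. The template is *fine* if $\Pi_{\gamma-2\eta}(X)=\Pi_\gamma(X)$.

In the lower bounds, the training algorithm may receive $T$ as part of its input.

## 3 TRAINING IN TIME LINEAR IN THE PATTERN COUNT

The algorithm orders the distinct inputs and searches their sign prefixes depth first. It discards a prefix when (1) is infeasible. At each complete pattern it solves the fixed-pattern convex program, and it returns the best neuron found.

**Theorem 3.1** (restatement of Theorem 1.1; proved in Appendix C). *Let $p\in\{1,2\}$. The algorithm solves a γ-separated sample with input set $Z$ in time $\Pi_\gamma(Z)\,\mathrm{poly}(L)$. Run with margin $\gamma-\eta$, it solves every $T$-instance in time $\Pi_{\gamma-2\eta}(X)\,\mathrm{poly}(L)$. There is a polynomial $P$ such that $T$ is fine whenever $\eta\le2^{-P(\ell)}$, where $\ell$ is the bit length of $(X,\gamma)$.*

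## 4 LOWER BOUNDS NEAR EVERY POINT SET

### 4.1 Absolute Loss

Fix a template and an ordered subset $Y=\{x_1,\dots,x_h\}$ of $X$. Call χ *anchored* if $\chi_1=+1$ and (1) has a solution with $t_i\le t_1$ for all $i$. Let $\mathcal A(Y)$ be the set of anchored labelings. It contains the all-plus labeling, as $(w,b)=(0,1)$ shows.

**Lemma 4.1** (proved in Appendix C). *Given $T$, $Y$ and a Boolean circuit $C$ on $\{\pm1\}^h$, one can compute in polynomial time a $T$-instance under absolute loss and a threshold τ such that the optimum is at most τ if and only if $C$ accepts a member of $\mathcal A(Y)$.*

The margin promise holds on both yes- and no-instances. Hashing now removes the dependence on the structure of $\mathcal A(Y)$.

**Theorem 4.2** (restatement of Theorem 1.2; proved in Appendix C). *There is a deterministic polynomial-time algorithm, and for every template $T$ a string $a_T$ of length $\mathrm{poly}(|T|)$, with the following property. From $a_T$ and a circuit $C$ with $\lceil\log\Pi_\gamma(X)\rceil$ inputs, the algorithm computes a $T$-instance under absolute loss and a threshold τ. The optimum is at most τ if and only if $C$ is satisfiable.*

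**Corollary 4.3** (proved in Appendix C). *Let $\mathcal F$ be any family of fine templates, and consider absolute loss.*

*(i) If $\log\Pi_\gamma(X)/\log|T|$ is bounded on $\mathcal F$, its instances are solvable in time $\mathrm{poly}(L+|T|)$.*

*(ii) Otherwise, suppose they are solvable in time $\Pi_\gamma(X)^{1-\delta}\mathrm{poly}(L+|T|)$ for some $\delta\in(0,1)$. Then for infinitely many $N$, satisfiability of circuits with $N$ inputs and size $s$ is decidable in time $2^{(1-\delta/2)N}\mathrm{poly}(s)$, with $2^{o(N)}$ bits of advice depending only on $N$.*

**Theorem 4.4** (restatement of Theorem 1.3; proved in Appendix C). *The absolute-loss decision problem on γ-separated samples is W[P]-hard with parameter $\lceil1/\gamma^2\rceil$. Some problem in W[P] agrees with it on all such samples.*

### 4.2 Squared Loss

In *exact hitting set* we are given subsets $S_1,\dots,S_M$ of $[N]$ and ask for a set that meets each of them exactly once. Positive 1-in-3 satisfiability is a special case.

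**Theorem 4.5** (restatement of Theorem 1.4; proved in Appendix C). *Suppose we are given a template $T$, a shattered subset of $X$ of size $N+1\ge3$, and an instance of exact hitting set with $M$ sets on $[N]$. In time $\mathrm{poly}(|T|,M,1/\eta)$ one can compute a $T$-instance under squared loss and a threshold τ such that the optimum is at most τ if and only if an exact hitting set exists.*

Consider a family with $1/\eta\le\mathrm{poly}(|T|)$ on which $D_\gamma(X)/\log|T|$ is unbounded. By (2), training in time $\Pi_\gamma(X)^{o(1/\log|X|)}\mathrm{poly}(L)$ would solve exact hitting set in time $2^{o(N)}\mathrm{poly}(M)$, with advice and for infinitely many $N$.

## 5 MARGIN AND DIMENSION TOGETHER

In *multicolored clique* the vertices of a graph carry $k$ colors, and we ask for a clique containing every color.

**Theorem 5.1** (restatement of Theorem 1.5; proved in Appendix C). *Let $n\ge16$, $d\ge1$, $\gamma\in(0,1]$ and $\kappa=\kappa(n,d,\gamma)$.*

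*(i) Every set $Z$ of at most $n$ points in the unit ball of $\mathbb R^d$ has $\Pi_\gamma(Z)\le\min\{n^{18\kappa},(3/\gamma)^{d+1}\}$. For $p\in\{1,2\}$, this times $\mathrm{poly}(L)$ bounds the training time on γ-separated samples with input set $Z$.*

*(ii) Suppose $\min\{d,\gamma^{-2}\}\le n^{1/4}$, and let $p\ge1$. Multicolored clique with $k\le2^{-30}\kappa$ colors and at most $n^{1/16}$ vertices per color reduces to $\ell^p$ training on γ-separated samples of at most $n$ points in $\mathbb R^d$ with labels $\pm1$. The sample is computable in time $\mathrm{poly}(n,d)$.*

The exponent κ is therefore optimal up to a constant wherever multicolored clique with $q$ vertices per color needs time $q^{\Omega(k)}$.

## AI USE STATEMENT

Claude (Anthropic) developed the proofs and wrote this paper. The proofs have not been independently checked.

## A RESULTS IMPORTED FROM THE LITERATURE

**Fact A.1** (Kozlov et al., 1980). Rational linear and convex quadratic programs can be solved exactly in polynomial time.

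**Fact A.2** (Arora et al., 2018). On the polyhedron of neurons with $\chi_it_i\ge0$ for all $i$, the loss equals $\sum_{\chi_i=1}|t_i-y_i|^p+\sum_{\chi_i=-1}|y_i|^p$. For $p\in\{1,2\}$, its minimization is a program covered by Fact A.1.

**Fact A.3** (Novikoff, 1963). Every member of $\mathcal P_\gamma(Y)$ is the sign pattern of a sum of at most $2/\gamma^2$ vectors $\pm(x,1)$ with $x\in Y$.

**Fact A.4** (Cover, 1965). Neurons induce at most $2n^d$ strict sign patterns on $n$ points of $\mathbb R^d$.

**Fact A.5** (Cover & Thomas, 2006, Chapters 2 and 9). If χ is uniform on a set $\mathcal P$ and can be recovered from $V$ with probability at least $1/2$, then $I(\chi;V)\ge\frac12\log|\mathcal P|-1$. If $U$ is a random unit vector in $\mathbb R^r$ and $G\sim N(0,\rho^2I)$ is independent of it, then $I(U;U+G)\le\frac r2\log(1+1/(r\rho^2))$.

**Fact A.6** (Abrahamson et al., 1995; Flum & Grohe, 2006, Chapter 3). W[P] consists of the problems decidable in fixed-parameter time with $f(k)\log L$ nondeterministic bits, for a computable $f$. Deciding whether a circuit accepts an input with exactly $k$ true bits is W[P]-complete.

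## B THE ROLE OF THE PERTURBATION

**Remark B.1.** The tolerance cannot be zero. Take $X=\{e_1,\dots,e_n\}$ and $\gamma\le1/\sqrt n$, so that $\Pi_\gamma(X)=2^n$. If every input lies exactly in $X$, the $n$ preactivations can be chosen independently. Training then splits into $n$ one-dimensional convex problems. For any positive tolerance, Theorem 4.2 embeds all circuits with $n$ inputs.

## C OMITTED PROOFS

### C.1 The Algorithm

*Proof of Theorem 3.1.* Feasibility of (1) is decided by minimizing $\|(w,b)\|^2$ under linear constraints (Fact A.1). At most $\Pi_\gamma(Z)$ prefixes survive at each depth, which gives the running time. Every prefix of the promised optimum's pattern survives, so Fact A.2 gives correctness.

Now let $Z'$ be a subset of the inputs of a $T$-instance. Assign to each $z\in Z'$ a point $c(z)\in X$ with $\|z-(c(z),0)\|\le\eta$. Suppose the unit neuron $(w,u,b)$ realizes χ on $Z'$ with margin $\gamma-\eta$. Then
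$$\chi_z\,(w^\top c(z)+b)\ge\gamma-2\eta>0,\qquad\|(w,b)\|\le1.$$
So χ is the pullback of a member of $\mathcal P_{\gamma-2\eta}(c(Z'))$. Hence $\Pi_{\gamma-\eta}(Z)\le\Pi_{\gamma-2\eta}(X)$.

Finally, let $g$ be the best margin of a strictly separable labeling of a subset of $X$. By Fact A.1, $g^2$ is a rational of bit length $\mathrm{poly}(\ell)$. If $g<\gamma$, then $\gamma-g\ge(\gamma^2-g^2)/2\ge2^{-\mathrm{poly}(\ell)}$. When $2\eta$ is below this bound, lowering the margin to $\gamma-2\eta$ admits no new labeling. □

### C.2 Placing the Clusters

Both general reductions use the following notation. Fix a template, points $x_i\in X$ and a rational $B\ge1$, and put $\theta=\eta/(8B)$. For $c\in\mathbb Q^m$ with $\|c\|\le\theta^2$, define
$$x_i[c]=\big((1-\theta)x_i,\ c/\theta\big).$$
This point lies in the unit ball, within $2\theta\le\eta$ of $(x_i,0)$.

Write $\langle w,v,b\rangle$ for the neuron with weight $(w/(1-\theta),\theta v)$ and bias $b$. Every neuron on $\mathbb R^{d+m}$ has this form. Its preactivation at $x_i[c]$ is $t_i+c^\top v$, where $t_i=w^\top x_i+b$.

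**Lemma C.1.** *Suppose $W\ge1/2$, $\|(w,b)\|\le W$, $\|v\|\le B$ and $|t_i|\ge\gamma W$ for all $i$. Then $\langle w,v,b\rangle$ has margin $\gamma-\eta$ on all points $x_i[c]$.*

*Proof.* Its norm is at most $W/(1-\theta)+\theta B\le W(1+\eta/2)$. Each preactivation has absolute value at least $\gamma W-\theta^2B\ge W(\gamma-\eta/4)$. The ratio is at least $(\gamma-\eta/4)(1-\eta/2)\ge\gamma-\eta$. □

### C.3 Absolute Loss

*Proof of Lemma 4.1.*

*The circuit.* Membership in $\mathcal A(Y)$ is decidable in polynomial time by Fact A.1. We can therefore construct in polynomial time a NAND circuit with two outputs: $o_1$ computes "$\chi\in\mathcal A(Y)$", and $o_2$ computes "$\chi\in\mathcal A(Y)$ and $C$ accepts χ". Number its nodes $1,\dots,m$ topologically, with inputs $1,\dots,h$.

Encode true as $+1$ and false as $-1$. Let $v^\chi\in\{\pm1\}^m$ list the node values on input χ, and put
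$$\mathrm{cost}(\chi)=(1-v^\chi_{o_1})+(1-v^\chi_{o_2}).$$
The cost is 0 on accepted anchored labelings, 2 on other anchored labelings, and 4 elsewhere. Since $\mathcal A(Y)$ is nonempty, the least cost $c^\star$ is attained at an anchored labeling.

*A piecewise linear objective.* For $v\in\mathbb R^m$ and a gate $g$ with predecessors $i,j$, define
$$P_g=\sigma(-v_i-v_g)+\sigma(-v_j-v_g)+\sigma(v_g-1)+\sigma(v_g+v_i+v_j-1).$$
With $\mu=2^{-m-1}$, put
$$V(v)=\sum_{i\le h}\big||v_i|-1\big|+\sum_gP_g,\qquad \Psi(v)=V(v)+\mu\,\sigma(1-v_{o_1})+\mu\,\sigma(1-v_{o_2}).$$
On Boolean values, the NAND of $v_i,v_j$ equals both $\max\{-v_i,-v_j\}$ and $\min\{1,1-v_i-v_j\}$. Hence $V(v^\chi)=0$ and $\Psi(v^\chi)=\mu\,\mathrm{cost}(\chi)$.

For arbitrary $v$, let χ round its first $h$ coordinates to nearest signs, and put $\Delta_j=|v_j-v_j^\chi|$. At an input, $\Delta_j\le V(v)$. At a gate,
$$\max\{-v_i,-v_j\}-P_g\le v_g\le\min\{1,1-v_i-v_j\}+P_g,$$
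so $\Delta_g\le\Delta_i+\Delta_j+V(v)$. By induction, $\Delta_j\le(2^j-1)V(v)$. Therefore
$$\Psi(v)\ge V(v)+\mu\big(\mathrm{cost}(\chi)-2^{m+1}V(v)\big)\ge\mu c^\star. \tag{3}$$

The identity $\big||s|-1\big|=\sigma(-s-1)+\sigma(s+1)+\sigma(2s-2)-2\sigma(s)$ lets us write
$$\Psi(v)=\sum_{j=1}^J\sigma(a_j^\top v-\beta_j)-2\sum_{i\le h}\sigma(v_i),\qquad\|a_j\|\le3,\quad|\beta_j|\le2.$$

*The sample.* Use the notation of Section C.2 with $B=m$. Put $\varepsilon=\theta^2/4$ and $R=2J+2h+1$. The sample has three parts:

- **Hinges.** For each $j\le J$, two copies of $x_1[\varepsilon a_j]$, labeled $0$ and $y_j=1+\varepsilon\beta_j\in(0,2)$.
- **Readers.** For each $i\le h$, the point $x_i[0]$ labeled 0 and the point $x_i[4\varepsilon e_i]$ labeled 2.
- **Pins.** $R$ copies of $x_1[0]$, labeled 1.

Set $\tau=\sum_jy_j+2h$. All of this is computable in polynomial time. We show that the optimum is $\tau+2\varepsilon\mu c^\star$, a number at most $R$.

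*Lower bound.* Consider any neuron $\langle w,v,b\rangle$. If $t_1<0$, the pins alone cost $R$. So assume $t_1\ge0$. The pins then cost at least $R\,\sigma(1-t_1)$.

An output $o\ge0$ costs $o+|o-y_j|=y_j+2\sigma(o-y_j)$ on hinge $j$. Since $y_j>0$, that hinge costs exactly
$$y_j+2\sigma\big(t_1-1+\varepsilon(a_j^\top v-\beta_j)\big)\ \ge\ y_j+2\varepsilon\,\sigma(a_j^\top v-\beta_j)-2\sigma(1-t_1). \tag{4}$$
Reader $i$ costs
$$\sigma(t_i)+|2-\sigma(t_i+4\varepsilon v_i)|\ \ge\ 2-4\varepsilon\,\sigma(v_i), \tag{5}$$
because σ is subadditive. As $R\ge2J$, the pins pay for the last term of (4) over all $j$. The total loss is thus at least $\tau+2\varepsilon\Psi(v)$, which is at least $\tau+2\varepsilon\mu c^\star$ by (3).

*An optimum with margin.* Let χ be anchored with cost $c^\star$. Take a witness for χ, and let $s\in[1,\sqrt2/\gamma]$ be its preactivation at $x_1$. Divide the witness by $s$ to obtain $(w,b)$, and take $v=v^\chi$.

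Now $t_1=1$, so the pins cost nothing and (4) is an equality. Each $t_i$ is at most 1 and has the sign of $v_i$, so (5) is an equality too. The loss is $\tau+2\varepsilon\mu c^\star$, and the neuron is optimal. Lemma C.1 applies with $W=1/(\gamma s)\ge1/\sqrt2$, so the sample is a $T$-instance. Its optimum is at most τ exactly when $c^\star=0$. □

*Proof of Theorem 4.2.* Write $\Pi=\Pi_\gamma(X)\ge2$ and $N=\lceil\log\Pi\rceil$. Choose $Y\subseteq X$ with $|\mathcal P_\gamma(Y)|=\Pi$, and let $h=|Y|\ge N$.

Every member of $\mathcal P_\gamma(Y)$ other than the all-minus labeling is anchored if we put first a point where its witness is largest. Some choice of first point therefore gives
$$|\mathcal A(Y)|\ge\frac{\Pi-1}{h}\ge\frac{2^N}{4h}.$$

Identify signs with bits, and let $f:\mathbb F_2^h\to\mathbb F_2^N$ be a uniformly random affine map. Fix $z\in\mathbb F_2^N$, and let $S$ count its preimages in $\mathcal A(Y)$. Then $\nu=\mathbb E S\ge1/(4h)$, and pairwise independence gives $\mathbb E S^2\le\nu+\nu^2$. By Cauchy–Schwarz,
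$$\Pr[S>0]\ge\frac{\nu}{1+\nu}\ge\frac1{4h+1}.$$
Thus $(4h+1)N$ independent maps all miss $z$ with probability at most $e^{-N}$. A union bound over $z$ gives maps $f_1,\dots,f_{(4h+1)N}$ whose images of $\mathcal A(Y)$ cover $\mathbb F_2^N$.

Let $a_T$ consist of $T$, the ordered set $Y$ and these maps. The circuit $\bigvee_jC(f_j(\chi))$ accepts an anchored labeling exactly when $C$ is satisfiable. Apply Lemma 4.1 to it. □

*Proof of Corollary 4.3.* Part (i) follows from Theorem 3.1. For (ii), choose templates along which $\log\Pi_\gamma(X)/\log|T|\to\infty$, and put $N=\lceil\log\Pi_\gamma(X)\rceil$. Then $N\to\infty$ and $|T|=2^{o(N)}$. Composing Theorem 4.2 with the assumed algorithm takes time $2^{(1-\delta)N}\mathrm{poly}(|T|+s)\le2^{(1-\delta+o(1))N}\mathrm{poly}(s)$. □

*Proof of Theorem 4.4.* For membership, guess a signed sum as in Fact A.3, using $O(\gamma^{-2}\log L)$ bits. Solve the linear program for its pattern, and accept if the value is at most τ. This is correct on γ-separated samples.

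For hardness, take a circuit with $N$ inputs and a weight $k\ge1$. Put
$$r=\lceil\sqrt{4k+5}\rceil,\qquad\gamma=\frac1r,\qquad\eta=\frac1r-\frac1{r+1},\qquad X=Y=\{e_1,\dots,e_{N+1}\}.$$
Let $C$ accept χ when $\chi_1=+1$ and the other coordinates form a satisfying input of weight $k$. Every such χ is anchored: the neuron $w=2\sum_{\chi_i=1}e_i$, $b=-1$ has $t_i=\chi_i$ and squared norm $4k+5$. Lemma 4.1 gives an equivalent instance with margin promise $1/(r+1)$, whose parameter is $(r+1)^2=O(k)$. Fact A.6 completes the proof. □

### C.4 Squared Loss

*Proof of Theorem 4.5.* Let $x_0,\dots,x_N$ be shattered.

*Interpolation.* The vectors $(t_0,\dots,t_N)$ arising from $\|(w,b)\|\le1/\gamma$ form a compact convex set. By (1), its support function in any direction $a$ is at least $\|a\|_1$. It therefore contains $[-1,1]^{N+1}$. In particular, every sign vector is attained exactly with norm at most $1/\gamma$.

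*The objective.* For $v\in\mathbb R^N$ put $g_j(v)=\sum_{i\in S_j}v_i+|S_j|-2$ and
$$\Psi(v)=\sum_{i=1}^N(|v_i|-1)^2+\sum_{j=1}^Mg_j(v)^2.$$
On a yes-instance, Ψ vanishes at the sign vector of a solution.

On a no-instance, $\Psi\ge1/N$ everywhere. To see this, let $z$ be a sign vector nearest to $v$. The first sum is $\|v-z\|^2$, and some $j$ has $|g_j(z)|\ge2$. If $\|v-z\|^2<1/N$, then $|g_j(v)|>1$.

Since $(|s|-1)^2=(s+1)^2-4\sigma(s)$, we can write, with $J=N+M$,
$$\Psi(v)=\sum_{j=1}^J(a_j^\top v-\beta_j)^2-4\sum_i\sigma(v_i),\qquad\|a_j\|\le N,\quad|\beta_j|\le N.$$

*The sample.* Use Section C.2 with $m=N$ and $B=2NJ$. Put
$$\varepsilon=\theta^2,\qquad\Lambda=4N^2,\qquad K=\Lambda/\varepsilon,\qquad U=2NK^2+\Lambda JN^2.$$
Let $E$ be the least integer with $E\ge N/\theta^2$ and $R:=\Lambda E^2/2>4U$. These quantities are polynomially bounded in $N$, $M$ and $1/\eta$. The sample has two parts:

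- **Equations.** For each $j\le J$ and each sign, $R$ copies of $x_0[\pm a_j/E]$ labeled $1\pm\beta_j/E$.
- **Readers.** For each $i\in[N]$ and each sign, the point $x_i[\pm\varepsilon e_i]$ labeled $1\pm K$.

If all equation points are active, they cost
$$2RJ(t_0-1)^2+\Lambda\sum_j(a_j^\top v-\beta_j)^2. \tag{6}$$

*The readers.* Put $\xi=\varepsilon v_i$, $o_\pm=\sigma(t_i\pm\xi)$ and $\Delta=(o_+-o_-)/2$, so that $\Delta\le\sigma(\xi)$. Reader $i$ costs
$$2\Big(\frac{o_++o_-}2-1\Big)^2+2(\Delta-K)^2\ \ge\ 2K^2-4\Lambda\sigma(v_i). \tag{7}$$

Suppose $|\xi|\le1$. The choices $t_i=1$ and $t_i=-1$ cost $2(\xi-K)^2$ and $2+2K^2$, respectively. One of them is optimal:

- If $\xi\ge0$ or $t_i\ge|\xi|$, then $\Delta\le\xi\le K$, so the cost is at least $2(\xi-K)^2$.
- Otherwise $o_+=0$, so the cost is $(1+K)^2+(o_-+K-1)^2\ge2+2K^2$.

The better of the two choices exceeds the right side of (7) by at most 2.

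*The promise.* The neuron $\langle0,0,1\rangle$ costs at most $U$. Every equation label is at least $1/2$, so the copies of an inactive equation point would cost at least $R/4>U$. An optimal neuron $\langle w,v,b\rangle$ therefore activates all equation points. By (6) and (7),
$$2NK^2+\Lambda\Psi(v)\le\mathrm{OPT}\le U. \tag{8}$$
Hence $\Psi(v)\le JN^2$, and so $\|v\|\le\sqrt N+N\sqrt J\le B$. Every perturbation term $c^\top v$ then has absolute value at most $\theta^2B<1$.

Keep $v$, and replace $(w,b)$ by a vector of norm at most $1/\gamma$ with $t_0=1$ and each other $t_i\in\{\pm1\}$ chosen optimally. The equation points remain active, and neither (6) nor any reader cost increases. The new neuron is optimal, and Lemma C.1 applies with $W=1/\gamma$. So the sample is a $T$-instance.

*The threshold.* Put $\tau=2NK^2+2N$. On a yes-instance, a sign vector $v$ with $\Psi(v)=0$ and the choice of $t_i$ above give loss at most τ. On a no-instance, (8) gives $\mathrm{OPT}\ge2NK^2+4N>\tau$. □

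### C.5 Margin and Dimension

*Proof of Theorem 5.1.* Put $s=\log n/(\gamma^2d)$, so that $n^\kappa=\min\{n,1+s\}^d$.

(i) Fix $Y\subseteq Z$, and choose a unit witness for each member of $\mathcal P=\mathcal P_\gamma(Y)$. The vectors $(x,1)$ have norm at most $\sqrt2$, so distinct witnesses are at distance at least $\sqrt2\gamma$. Comparing volumes gives $|\mathcal P|\le(1+\sqrt2/\gamma)^{d+1}\le(3/\gamma)^{d+1}$.

Next, take the witness of a uniformly random pattern and add Gaussian noise of variance $\rho^2=\gamma^2/(4\ln 2n)$ in each coordinate. Each sign changes with probability at most $e^{-\gamma^2/(4\rho^2)}=1/(2n)$. The pattern is thus recoverable with probability at least $1/2$. By Fact A.5,
$$|\mathcal P|\le4\Big(1+\frac{4\ln2n}{\gamma^2(d+1)}\Big)^{d+1}\le4(1+8s)^{2d}\le(1+s)^{18d}.$$
The last step uses $1+8s\le(1+s)^8$ and $(1+s)^d\ge1+ds\ge2$. Fact A.4 gives $|\mathcal P|\le n^{2d}$. Together these give $|\mathcal P|\le n^{18\kappa}$, and Theorem 3.1 gives the running time.

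(ii) *The code.* Set
$$\lambda=\lfloor\tfrac14\log n\rfloor,\quad r=\max\{1,\min\{\lambda,\lfloor\tfrac18\log s\rfloor\}\},\quad m=\lfloor\lambda/r\rfloor,\quad q=2^{mr},\quad Q=2^{r+3}.$$
Then $\lambda/2\le mr\le\lambda$, so $n^{1/16}\le q\le n^{1/4}$.

The number of $g\in\mathbb Z^m$ with $\|g\|^2\le m$ is at most $\sum_ge^{m-\|g\|^2}\le5^m$. A greedy pass through $[Q]^m$ therefore finds at least $(Q/5)^m\ge q$ points with pairwise squared distances above $m$. The grid has $Q^m\le q^4\le n$ points, so this takes polynomial time. After division by $Q\lceil\sqrt m\rceil$, the codewords have norm at most 1 and pairwise squared distances at least $1/(4Q^2)$.

*The sample.* Give each color its own block of $m+2\le3m$ coordinates. Give the vertices $v$ of that color distinct codewords $a_v$. Place the point $z_v=\frac12(a_v,\|a_v\|^2,1)$ in that block, with zeros elsewhere and label 1.

Call two distinct vertices *incompatible* if they share a color or are nonadjacent. For each incompatible pair, add two copies of the midpoint of their points, with label $-1$. Let $n'$ be the sample size, and let $k^\star$ be the largest size of a pairwise compatible vertex set. We show that the optimum is $n'-k^\star$, so the threshold $n'-k$ decides the instance.

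*Lower bound.* Measure savings against the cost of 1 per point incurred by output zero. By convexity, an active vertex saves at most $\min\{1,pt_v\}$. Inactive vertices and midpoints save nothing.

If two incompatible vertices $u,v$ are both active, their two midpoints cost an extra $p(t_u+t_v)$ or more. This cancels the savings of both. The active vertices in no such pair are pairwise compatible, so the total saving is at most $k^\star$.

*An optimum with margin.* Take a compatible set of size $k^\star$, and let $b=0$. In the block of a chosen vertex $u$, use the weight
$$2\big(32Q^2a_u,\ -16Q^2,\ 1-16Q^2\|a_u\|^2\big).$$
Its norm is at most $80Q^2$. It gives $t_v=1-16Q^2\|a_v-a_u\|^2$, which is 1 for $v=u$ and at most $-3$ otherwise. In each remaining block use $(0,0,-6)$, which gives $t_v=-3$.

Every midpoint then has preactivation at most $-1$. The loss is $n'-k^\star$, and the margin is at least $1/(80Q^2\sqrt k)$.

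*The parameters.* The dimension is at most $d$, and the margin is at least γ, provided
$$k\le\frac d{3m}\qquad\text{and}\qquad k\le2^{-25}\,16^{-r}\gamma^{-2}. \tag{9}$$

For the first condition, either $r=\lambda\ge\frac18\log n$, or $s<2^{8(r+1)}$ and hence $\log(1+s)\le17r$. In both cases $d/(3m)\ge dr/\log n\ge\kappa/17$.

For the second, $16^r\le\max\{16,\sqrt s\}$ and $\log(1+s)\le2\min\{s,\sqrt s\}$. Hence
$$16^{-r}\gamma^{-2}\ge\frac d{\log n}\min\{s/16,\sqrt s\}\ge\frac\kappa{32}.$$

So $k\le2^{-30}\kappa$ implies (9). Finally, (9) gives $k\le\min\{d,\gamma^{-2}\}\le n^{1/4}$, and therefore $n'\le(kq)^2\le n$. Appending zero coordinates makes the dimension exactly $d$. □
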